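# Kernel-Free Safety Bounds for Stationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety certificates based on Gaussian processes (GPs) usually assume a known kernel. We remove this assumption for stationary GPs with continuous paths, when the trajectory to be certified continues a row of equally spaced, already measured translates. No mixing condition is needed. From $O(\log(1/\alpha))$ translates in one realization, we compute a bound on the largest absolute value along the next one. It fails with probability at most $\alpha$ under every stationary kernel, and its mean is at most a universal constant times the exact quantile. We also determine the price of looking further ahead. Suppose the row has at least a large multiple of $\log(1/\alpha)$ translates and the target lies a small fraction $h$ of the row's length beyond its end. Then the optimal worst-case inflation is exponential in $\sqrt{h\log(1/\alpha)}$, with sharp constant $\sqrt8$. One step ahead, for each fixed kernel and long enough rows, a kernel-free band attains the width of the true posterior as $\alpha\to0$. Finally, we give an algorithm that explores from a safe seed region and has total risk at most $\delta$ under every stationary kernel.

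## 1 INTRODUCTION

Safe active learning explores a physical system while keeping an unknown safety indicator $f$ positive. In dynamical systems an experiment is a trajectory, and all of it must be safe. The standard approach models $f$ as a GP and accepts a trajectory if its posterior probability of being unsafe is at most $\alpha$ (Zimmer et al., 2018). Tebbe et al. (2024) made this test fast for small $\alpha$. They use the Borell-TIS inequality to infer the far tail of the supremum from its median and the maximal variance.

Both quantities come from the model, so the certificate is only as reliable as the kernel. In the engine experiment of Tebbe et al. at $\alpha=0.001$, their hybrid method collects about 11 unsafe training points in about 134 iterations. The nominal level allows 0.13 unsafe trajectories on average.

We ask whether the far tail can be inferred from the measurements themselves. There are two difficulties. Only one realization of $f$ is available, and its values may be arbitrarily dependent. Also, the explored region may be unusually quiet by chance, and for small $\alpha$ even very unlikely quiet stretches matter.

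We assume that $f$ is Gaussian and stationary, and that the learner has measured $n$ equally spaced translates of the trajectory. Probabilities refer to the joint draw of $f$ and the noise. Under these assumptions we make the following contributions:

- We prove a *Borell-TIS inequality with observed mean and variance*, valid for every stationary kernel (Theorem 1).
- We determine the *price of not knowing the kernel* (Theorem 2, our main result). One step ahead it is a universal constant once $n\ge C\log(1/\alpha)$. For such $n$ and a small relative horizon $h$, it is exponential in $\sqrt{h\log(1/\alpha)}$, with sharp constant $\sqrt8$.
- For each fixed kernel, we *match the width of the true posterior* one step ahead, as $\alpha\to0$ with $n/\log(1/\alpha)\to\infty$ (Theorem 3).
- We give an algorithm for *safe exploration without a kernel*. Under a Hölder condition that it need not know, its cost is polylogarithmic in the inverse risk (Theorem 4).

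## 2 PRELIMINARIES

### 2.1 Stationary path sequences

Let $f$ be a GP on $\mathbb R^d$ with continuous paths, constant mean and a stationary kernel. Let $T\subset[0,1]$ be compact and nonempty, so that both continuous and discretized trajectories are covered. For a continuous trajectory $\tau:T\to\mathbb R^d$ and a step $a\in\mathbb R^d$, the $j$-th translate yields the measurement

$$Z_j(t)=f(\tau(t)+ja)+\xi_j(t),\qquad t\in T.$$

The noise paths $\xi_j$ are independent copies of a centered continuous GP, independent of $f$, and may vanish. For the ramp $\tau(t)=ta$, the translates are consecutive pieces of one line.

Let $\widehat Z_j$ be a fixed continuous linear function of a moving window of earlier paths, such as the posterior mean under a possibly wrong kernel. The residuals $X_j=Z_j-\widehat Z_j$ are centered if $f$ has mean zero or if the predictor reproduces constants.

We call $X=(X_j)_{j\in\mathbb Z}$ a *stationary path sequence* if the $X_j$ are centered, jointly Gaussian elements of $C(T)$ whose joint law is invariant under shifts of $j$. We write

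$$\|x\|=\max_{t\in T}|x(t)|,\qquad L=\log(2/\alpha),\qquad z_\alpha=\Phi^{-1}(1-\alpha/2),$$

where $\Phi$ is the standard normal distribution function and $\alpha\le1/2$.

### 2.2 Kernel-free bounds

We observe $X_1,\dots,X_n$, and the target is $X_{n+k}$. The *relative horizon* is $h=k/n$. A statistic $U=U(X_1,\dots,X_n)\ge0$ is *valid* if

$$P(\|X_{n+k}\|>U)\le\alpha\quad\text{for every stationary path sequence.}$$

Suppose that $\widehat Z_{n+k}$ uses only measured paths, and that we accept the trajectory when $\min_t\widehat Z_{n+k}(t)>U$. Without noise, we accept an unsafe trajectory with probability at most $\alpha$. With noise the bound is $2\alpha$, because the fresh noise is nonpositive at the minimizer of $f$ with conditional probability at least $1/2$.

Our benchmark is the exact $(1-\alpha)$-quantile $q_\alpha(X)$ of $\|X_0\|$, which depends on the kernel. With $\sigma^2=\max_t\operatorname{Var}X_0(t)$, the Borell-TIS inequality gives

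$$q_\alpha(X)\asymp \mathbb E\|X_0\|+\sigma\sqrt L \tag{1}$$

with universal constants. The lower bound uses $q_\alpha\ge\sigma z_\alpha$ and $q_\alpha\ge\operatorname{median}\|X_0\|\ge\mathbb E\|X_0\|-\sigma$. We define the *price of not knowing the kernel* as

$$\Pi(n,k,\alpha)=\inf_{U\text{ valid}}\ \sup_{X\neq0}\ \frac{\mathbb EU}{q_\alpha(X)}.$$

## 3 RELATED WORK

Guarantees for safe exploration typically assume a known GP prior, or a known kernel together with a norm bound (Sui et al., 2015). Fiedler et al. (2024) discuss how hard such bounds are to justify. Capone et al. (2022) allow unknown lengthscales drawn from a known hyperprior. Tokmak et al. (2025) estimate the norm for a given kernel. Tavory and Cohen (2026) allow a finite list of models that contains a valid one. Our bounds hold over all stationary kernels, but need a structured design. For deterministic smoothness classes, valid intervals cannot adapt to unknown smoothness (Low, 1997).

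Conformal prediction also calibrates a predictor on its residuals. Its guarantees for time series depend on mixing or related coefficients (Oliveira et al., 2024; Barber and Pananjady, 2025), and its intervals are finite only when $n\ge1/\alpha-1$. We know of no earlier bound on Gaussian suprema that has the order (1) and is valid under arbitrary unknown stationary dependence.

Several of our tools are classical. The factorization of a determinant into prediction errors underlies Szegő's theory (Simon, 2005) and the information gain of GP bandits (Srinivas et al., 2010). Extrapolation bounds that are uniform in the spectrum go back to Turán and Nazarov (1993). Borichev et al. (2017) and Feldheim et al. (2018) apply related polynomial methods to stationary processes. Filters of small norm drive the adaptive estimators of Juditsky and Nemirovski (2009). Lemma 7 is related to the construction of bounded polynomials with prescribed zeros by Totik and Varjú (2007). The atomic norm comes from line spectral estimation (Bhaskar et al., 2013).

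## 4 KERNEL-FREE TAIL BOUNDS

All proofs are in the supplement.

### 4.1 Plug-in bound

Define

$$\widehat\sigma(t)^2=\frac1n\sum_{j=1}^nX_j(t)^2,\qquad \widehat\sigma=\max_t\widehat\sigma(t),$$

$$A_k(\rho)=1+\sqrt{(k-1)\rho}\,\exp\Big(2\sqrt{(k-1)\rho}+\tfrac{1+\rho}2\Big).$$

The factor $A_k$ accounts for the horizon, and $A_1=1$.

**Theorem 1.** *Let $X$ be a stationary path sequence.*

*(a) For every $t\in T$ and $u\ge1$,*

$$P\Big(|X_{n+k}(t)|>A_k(u^2/n)\,u\,\widehat\sigma(t)\Big)\le u\Big(\frac{n+1}{n+u^2}\Big)^{(n+1)/2}.$$

*(b) Let $\Psi:C(T)\to\mathbb R$ be 1-Lipschitz, for example the supremum or the norm. Let $n=p+l+k-1$ with integers $p,l\ge1$. Put $\rho=e^{4L/p}-1$ and $\widehat m=\frac1l\sum_{j=n-l+1}^n\Psi(X_j)$. Then*

$$P\Big(\Psi(X_{n+k})>\widehat m+4A_k(\rho)\sqrt{n\rho}\;\widehat\sigma\Big)\le\alpha.$$

For $k=1$ and $p\sim n\gg L$, the threshold in (b) is $\widehat m+(8+o(1))\widehat\sigma\sqrt L$. This is the form of the Borell-TIS bound, with both parameters read from the data.

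The proof rests on a dichotomy. If the sequence is hard to predict at a given noise level, stationarity makes it hard to predict at every earlier step too. A quiet past is then exponentially unlikely. If it is easy to predict, a filter of small norm passes the bound on the past to the target.

### 4.2 Atomic norm bound and the optimal price

Under strong dependence the plug-in bound can be too wide. Suppose that all $X_j$ equal one standard Gaussian vector on $m$ points. Then $\widehat\sigma\sqrt L$ has order $\sqrt{L\log m}$, whereas $q_\alpha\asymp\sqrt{L+\log m}$.

To close this gap we use the atomic norm of $x\in\mathbb R^n$,

$$|x|_{\rm at}=\max\Big\{\sum_jc_jx_j:\ c\in\mathbb R^n,\ \max_\omega\Big|\sum_jc_je^{\mathrm ij\omega}\Big|\le1\Big\}.$$

We thin the row to about a constant times $L$ equally spaced paths. On these we compute

$$\widehat a=\max_t\big|(X_j(t))_j\big|_{\rm at}.$$

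**Theorem 2.** *For every $\theta\in(0,1)$ there is a constant $C_\theta$, independent of $T$, such that for all $\alpha\le1/2$, $n\ge C_\theta L$ and $1\le k\le n/C_\theta$,*

$$C_\theta^{-1}e^{(1-\theta)\sqrt{8hL}}\ \le\ \Pi(n,k,\alpha)\ \le\ C_\theta\, e^{(1+\theta)\sqrt{8hL}}.$$

*The upper bound is achieved by a deterministic multiple of $\widehat a$. The lower bound also holds for the half-width of bands with a data-dependent center.*

In particular, $O(\log(1/\alpha))$ paths give a valid bound for the next path with $\mathbb EU\le Cq_\alpha(X)$ for every $X$.

The theorem also tells the learner how far to step. In its range, the price is bounded exactly when $hL$ is bounded. The learner can thus extend a row by a fraction $1/\log(1/\alpha)$ of its length at a constant price. Measuring the row more densely does not increase this fraction.

In the lower bound, the large width occurs for a sequence whose target is independent of the data. There $q_\alpha$ is also the exact posterior quantile.

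### 4.3 Matching the posterior

So far the predictor was fixed. Since the bounds depend only logarithmically on $\alpha$, we can afford to select it from the data. Let $T=[0,1]$, and let the measurements $Z$ form a stationary path sequence. Write

$$\sigma_\infty(t)^2=\operatorname{Var}\big(Z_0(t)\mid Z_j,\ j<0\big)$$

for the posterior variance under the true kernel, given the entire past.

**Theorem 3.** *There are intervals $I(t)$, $t\in[0,1]$, computed from $\alpha$ and $Z_1,\dots,Z_n$ alone, with the following properties for every stationary path sequence $Z$.*

*(a) For all $n$ and $\alpha$, $P(Z_{n+1}(t)\in I(t)\text{ for all }t)\ge1-\alpha$.*

*(b) If the law of $Z$ is fixed, $\alpha\to0$ and $n/L\to\infty$, then, uniformly in $t$,*

$$\frac{\mathbb E\,\mathrm{length}\,I(t)}{2z_\alpha}\to\sigma_\infty(t).$$

*No band with this coverage has a smaller ratio than $\sigma_\infty(t)$, even if it uses the true kernel and the entire past.*

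Coverage holds in finite samples for all kernels. The convergence in (b) is for each kernel separately.

### 4.4 Safe exploration without a kernel

Let $f$ and the noise be as in Section 2.1, with unknown laws. The learner explores $[0,1]^d$ from a seed cube $\mathcal X_0\subset[0,1]^d$, in which experiments are permitted. The seed has center $x_0$ and half-side $s_0$.

Fix a continuous template $\tau:T\to[0,1]^d$. At mesh $\ell$, the *site* $v\in\mathbb Z^d$ has the *cell* $\ell(v+[0,1]^d)$. A *run* at $v$ returns $f(\ell(v+\tau(\cdot)))$ plus a fresh noise path. If $\tau$ traces the $d$ edges at the origin, runs at neighboring sites touch, so the system can move between runs along measured curves.

**Algorithm 1.** The input is $\delta\in(0,1/2]$. For $b=1,2,\dots$, set $\alpha_b=\delta8^{-b}/2$ and $n=\lceil4\log(2/\alpha_b)\rceil+1$. For each $i=1,\dots,\lfloor b/d\rfloor$, perform the following stage with fresh data.

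1. Set $\ell=2^{-i}$. To *measure* a site $v$, average $2^{b-id}$ runs and call the result $Z_v$.
2. Measure all sites whose cells lie in $\mathcal X_0$.
3. While possible, measure a new site $v$ with cell in $[0,1]^d$ that passes the following test. For some $e\in\{\pm e_1,\dots,\pm e_d\}$, the sites $v-e,\dots,v-(n+1)e$ are measured and

$$\min_tZ_{v-e}(t)>7\max_t\Big(\sum_{j=1}^n\big(Z_{v-je}(t)-Z_{v-(j+1)e}(t)\big)^2\Big)^{1/2}. \tag{2}$$

**Theorem 4.** *(a) The probability that any run in step 3 ever meets $\{f\le0\}$ is at most $\delta$.*

*(b) Suppose also that $\mathbb E(f(x)-f(y))^2\le K|x-y|^{2\nu}$ for some $K$ and $\nu\in(0,1]$, and let $0<\epsilon\le s_0$. With probability at least $1-\delta$, the following holds after at most*

$$C\epsilon^{-2-d/\nu}\log^{5+2d/\nu}\frac1{\epsilon\delta}$$

*runs. Every point joined to $x_0$ by a curve in $[\epsilon,1-\epsilon]^d\cap\{f\ge\epsilon\}$ lies in a measured cell of side at most $\epsilon$. The constant $C$ depends only on $d,K,\nu$ and the noise law.*

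The algorithm does not know $K$, $\nu$ or $\epsilon$. The exponent $2+d/\nu$ is the usual one for estimating a $\nu$-Hölder function to accuracy $\epsilon$. To condition on a safe seed, divide $\delta$ by the probability that the seed is safe.

## 5 EXAMPLES

### 5.1 Size of the pointwise bound

Take $n=100$ and $k=1$ in Theorem 1(a). The multiplier $u=4.4$ gives level $10^{-3}$, and $u=6.2$ gives level $10^{-6}$. With known variance the multipliers are $3.29$ and $4.89$. Split conformal prediction needs about $10^3$ and $10^6$ calibration points at these levels.

### 5.2 Stationarity alone is not enough

Start with white noise. Independently at each index, add an $N(0,V)$ variable with probability $1/(n+1)$. With probability at least $1/(e(n+1))$, the target is affected and the data are not. Letting $V\to\infty$ shows that a bound which is finite on white noise, and valid for all stationary sequences, needs $n+1\ge1/(e\alpha)$.

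### 5.3 The design needs structure

Let $x_1,\dots,x_{n+1}\in\mathbb R$ be linearly independent over $\mathbb Q$. Take the kernel $V\cos(\omega(x-y))$ with standard white measurement noise. By Kronecker's theorem, $\omega$ can bring $(\omega x_1,\dots,\omega x_{n+1})$ arbitrarily close to $(0,\dots,0,\pi/2)$ modulo $2\pi$. The laws of the measurements then converge in total variation, so coverage passes to the limit.

In the limit, the target is independent of the data and has variance $V+1$. The density of the data is at least $(1+nV)^{-1/2}$ times that of white noise. Let $\alpha\le1/4$ and $1+nV=(2\alpha)^{-2}$. By Lemma 8 below, any interval valid for all stationary kernels has expected half-width at least $1/(4\alpha\sqrt n)$ on white noise.

## 6 CONCLUSION

For stationary GPs measured along equally spaced translates, the Borell-TIS bound can be recovered up to a constant from logarithmically many paths, without knowing the kernel. Looking further ahead has a price whose exponent we determined for small relative horizons. These bounds suffice for safe exploration under every stationary kernel.

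The guarantees average over the draw of $f$ and are not conditional on the data. We have not optimized the constants for suprema or tested the bounds experimentally. It remains open which designs other than equally spaced ones allow a bounded price.

---

# Supplementary Materials

## A Auxiliary results

Integrals are over the unit circle with normalized arc length. For a real polynomial $\chi(z)=\sum_i\chi_iz^i$, let $|\chi|_1$ and $|\chi|_2$ be the norms of its coefficient vector, and put $(\chi*X)_j=\sum_i\chi_iX_{j-i}$. If a scalar sequence $X$ has spectral measure $\mu$, then $\operatorname{Var}(\chi*X)_0=\int|\chi|^2d\mu$.

We use two standard facts about a centered continuous GP $R$ on a compact set.

- **Concentration** (Ledoux, 2001). Suppose that all variances are at most $s^2$ and that $F$ is $\Lambda$-Lipschitz in the supremum norm. Then $F(R)-\mathbb EF(R)$ is subgaussian with parameter $\Lambda s$. In particular, it exceeds $\Lambda s\sqrt{2L}$ with probability at most $e^{-L}$.
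- **Anderson's inequality** (Anderson, 1955). Translating a symmetric convex set cannot increase its probability. Also, $\mathbb E\|R\|$ is monotone in the covariance, in the positive semidefinite order.

**Lemma 5.** *Let $X$ be a centered stationary Gaussian scalar sequence and $\lambda>0$. Define*

$$\rho_p(\lambda)=\min_\phi\big\{|\phi-1|_2^2+\lambda\operatorname{Var}(\phi*X)_0\big\},$$

*where $\phi$ ranges over real polynomials of degree at most $p$ with $\phi(0)=1$. The minimizer is unique, depends continuously on the covariance, and has no zero in the closed unit disc. Moreover,*

$$\mathbb E\exp\Big(-\frac\lambda2\sum_{j=1}^pX_j^2\Big)\le(1+\rho_p(\lambda))^{-p/2}. \tag{3}$$

*Proof.* Let $Y=\sqrt\lambda X+\xi$, where $\xi$ is independent standard white noise. The objective equals $\operatorname{Var}(\phi*Y)_0-1$, a strictly convex quadratic. So $1+\rho_p$ is the error variance of predicting $Y_0$ from $p$ lags. The minimizer is the reversed monic orthogonal polynomial of the spectral measure of $Y$, which has no zero in the closed disc (Simon, 2005, Section 1.7).

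The left side of (3) is $(\det\operatorname{Cov}(Y_1,\dots,Y_p))^{-1/2}$. This determinant equals $\prod_{i=0}^{p-1}(1+\rho_i)$, and $\rho_i\ge\rho_p$. ∎

Call a real polynomial $\phi$ *$(p,\rho)$-admissible* if it has degree at most $p$, has no zero in the closed disc, and satisfies $\phi(0)=1$ and $|\phi-1|_2^2\le\rho$.

**Lemma 6.** *Let $\phi$ be $(p,\rho)$-admissible, and let $B=\sum_{i<k}b_iz^i$ be the Taylor polynomial of $1/\phi$. Then $|B|_1\le A:=A_k(\rho)$. The polynomial $\chi=B\phi$ has degree at most $p+k-1$ and satisfies*

$$\chi\equiv1 \pmod{z^k},\qquad|\chi-1|_2\le A|\phi-1|_2,\qquad|\chi|\le A|\phi|\ \text{ on the circle}.$$

*Proof.* The case $k=1$ is trivial. The function $u=\log|\phi|^2$ is harmonic near the closed disc, with $\int u=0$ and $\int e^u\le1+\rho$.

Fix $z$ with $|z|=r<1$. Its Poisson kernel $P$ is bounded by $H=(1+r)/(1-r)$. Hence $w=1+(1-P)/H$ is a positive probability density, and $\int(w-1)^2\le1/H$. Young's inequality gives $wu\le e^u-w+w\log w$. Using $\log w\le w-1$ and integrating, we obtain

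$$-u(z)/H=\int wu\le\rho+1/H.$$

For $r=e^{-s}$ we have $H\le1+2/s$, so $|1/\phi(z)|\le e^{\rho/s+(1+\rho)/2}$. Apply Parseval's identity to $1/\phi-1=(1-\phi)/\phi$ on this circle. With the Cauchy-Schwarz inequality,

$$\sum_{i=1}^{k-1}|b_i|\le\sqrt{(k-1)\rho}\;e^{(k-1)s+\rho/s+(1+\rho)/2}.$$

The choice $s=\sqrt{\rho/(k-1)}$ gives $|B|_1\le A$, and hence $|\chi|\le A|\phi|$. Finally, $\chi-1$ is the part of $B(\phi-1)$ of degree at least $k$. Its norm is at most $|B|_1|\phi-1|_2$. ∎

The next lemma makes the filter bounded on the circle, as the atomic norm requires.

**Lemma 7.** *Let $\phi$ be $(p,\rho)$-admissible with $\rho\le1$, and let $N\ge4k$. There is a real polynomial $\chi$ of degree at most $p+N$, depending continuously on $\phi$, such that $\chi\equiv1\pmod{z^k}$ and, on the circle,*

$$|\chi|\le D\min(2,|\phi|),\qquad D=2\sqrt{3k}\,(1+\pi p/N)\,A_k(\rho).$$

*Proof.* Let $r=1-1/p$. For $|z|=1$ define

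$$V(z)=1+\int\frac{1-r^2}{|\zeta-rz|^2}\,|\phi(\zeta)|^2,$$

where the integral is in $\zeta$. This is a positive even trigonometric polynomial. By the Fejér-Riesz theorem, $V=|Q|^2$ for a real polynomial $Q$ with $Q(0)>0$ and no zero in the closed disc. We have $|Q|_2^2=\int V\le3$, and $Q$ depends continuously on $\phi$.

We need two properties of $Q$. First, for $|w|<1$,

$$\operatorname{Re}\frac{1-rw}{1-w}=\frac{1+r}2+\frac{1-r}2\operatorname{Re}\frac{1+w}{1-w}\ge\frac{1+r}2.$$

Applying this to each linear factor, as in Rivlin (1960), gives $|\phi(rz)|\ge(1-\frac1{2p})^p|\phi(z)|\ge|\phi(z)|/2$. Since $|\phi|^2$ is subharmonic,

$$|Q|\ge\max(1,|\phi|/2)\quad\text{on the circle}. \tag{4}$$

Second, $|\zeta-rz|\ge1/p$ implies $|\zeta-rz'|\le(1+p|z-z'|)|\zeta-rz|$. Therefore

$$|Q(z)|\le(1+p|z-z'|)\,|Q(z')|\qquad(|z|=|z'|=1). \tag{5}$$

Let $J$ be the Fejér-Korovkin kernel of degree $N$ (Korovkin, 1960). It is even and nonnegative, with Fourier coefficients $J_0=1$ and $J_1=\cos\frac\pi{N+2}$. Thus $\int J(\zeta)|1-\zeta|^2\le\pi^2/N^2$. For $i<k$ it follows that

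$$J_i=1-\tfrac12\int J(\zeta)|1-\zeta^i|^2\ge1-\frac{i^2\pi^2}{2N^2}\ge\frac12.$$

With $b_i$ from Lemma 6, let $G$ be the truncation of $Q\sum_{i<k}(b_i/J_i)z^i$ to degree below $k$. Then $|G|_1\le2\sqrt{3k}\,A_k(\rho)$. Let $\psi$ be the convolution of $J$ with $G/Q$ on the circle. Since $G/Q$ is analytic in the disc, $\psi$ is a polynomial of degree at most $N$. Its first $k$ coefficients are $b_0,\dots,b_{k-1}$. By (5),

$$|\psi(z)|\le\frac{|G|_1}{|Q(z)|}\int J(\zeta)(1+p|1-\zeta|)\le\frac D{|Q(z)|}.$$

By (4), $\chi=\phi\psi$ has the required properties. ∎

**Lemma 8.** *Under $P_1$, let a scalar target be conditionally Gaussian with standard deviation $\sigma_1$, given a σ-field for which the data are measurable. Suppose that the law of the data under $P_1$ is at least $\kappa\ge\alpha$ times their law under $P_0$. If an interval computed from the data misses the target with $P_1$-probability at most $\alpha$, then its half-width $U$ satisfies $\mathbb E_0U\ge\sigma_1z_{\alpha/\kappa}$.*

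*Proof.* Assume $\sigma_1>0$. The function $g(u)=2-2\Phi(u/\sigma_1)$ is convex and decreasing for $u\ge0$. The conditional probability of a miss is at least $g(U)$. Hence

$$\alpha\ge\mathbb E_1g(U)\ge\kappa\,\mathbb E_0g(U)\ge\kappa\, g(\mathbb E_0U). \qquad∎$$

## B Proofs

**Choice of $\lambda$.** To prove validity in Theorems 1 and 2, we may add $\eta\xi_j$ to $X_j$, where the $\xi_j$ are independent standard normal variables, viewed as constant paths. The failure events are open sets, so Fatou's lemma lets us send $\eta\to0$ afterwards.

Let $\rho_p(\lambda,t)$ be the quantity of Lemma 5 for $(X_j(t))_j$. It is jointly continuous, vanishes at $\lambda=0$, and is now at least $\lambda\eta^2$. So for any $\rho>0$ there are $\lambda$ and $t_*$ with

$$\max_t\rho_p(\lambda,t)=\rho_p(\lambda,t_*)=\rho. \tag{6}$$

The minimizers $\phi_t$ are $(p,\rho)$-admissible and continuous in $t$, and they satisfy $\operatorname{Var}(\phi_t*X(t))_0\le\rho/\lambda$. These objects depend on the kernel and appear only in the proofs.

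### B.1 Proof of Theorem 1

(a) Assume $u>1$ and restrict to the single point $t$. Apply (6) with $p=n$ and $\rho=(u^2-1)/(n+1)\le u^2/n$. Put $S=\sum_{j=1}^nX_j^2$ and $A=A_k(u^2/n)$.

Reweight the law of $X$ by $e^{-\lambda S/2}$. The result is centered Gaussian. Its covariance is the posterior covariance given observations of $X_1,\dots,X_n$ with noise variance $1/\lambda$. With $\chi$ from Lemma 6, the variance of $X_{n+k}$ under this law is

$$\min_{c}\Big\{\operatorname{Var}\Big(X_{n+k}-\sum_{j=1}^nc_jX_j\Big)+\frac{|c|_2^2}\lambda\Big\}\le\operatorname{Var}(\chi*X)_0+\frac{|\chi-1|_2^2}\lambda\le\frac{A^2\rho}\lambda.$$

By Markov's inequality and (3), the failure probability is at most

$$\mathbb E\exp\Big(\frac{\lambda nX_{n+k}^2}{2A^2u^2}-\frac{\lambda S}2\Big)\le(1+\rho)^{-n/2}\Big(1-\frac{n\rho}{u^2}\Big)^{-1/2}=u\Big(\frac{n+1}{n+u^2}\Big)^{(n+1)/2}.$$

(b) Apply (6) with the stated $p$ and $\rho$, and put $A=A_k(\rho)$. Take $\chi_t$ from Lemma 6 and set $R_j(t)=(\chi_t*X(t))_j$. This is a stationary path sequence with variances at most $A^2\rho/\lambda$.

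For $j=n+k$ and for $n-l<j\le n$, the difference $R_j-X_j$ involves only $X_1,\dots,X_n$. By the Cauchy-Schwarz inequality,

$$\|R_j-X_j\|\le A\sqrt{n\rho}\;\widehat\sigma. \tag{7}$$

The variable $F=\Psi(R_{n+k})-\frac1l\sum_{j=n-l+1}^n\Psi(R_j)$ has mean zero by stationarity, and it is 2-Lipschitz in $R$. Hence $F\le2A\sqrt{2L\rho/\lambda}$ except with probability $e^{-L}$. By (3) at $t_*$,

$$P(\lambda n\widehat\sigma^2<2L)\le e^L(1+\rho)^{-p/2}=e^{-L}.$$

So $F\le2A\sqrt{n\rho}\,\widehat\sigma$ with probability at least $1-2e^{-L}=1-\alpha$. By (7), $\Psi(X_{n+k})-\widehat m$ exceeds $F$ by at most $2A\sqrt{n\rho}\,\widehat\sigma$. ∎

### B.2 Proof of Theorem 2, upper bound

Fix $\epsilon\le1/30$, small in terms of $\theta$. Assume that $n\ge L/\epsilon$ and $h\le\epsilon$. Constants $C_\epsilon$ and $c_\epsilon$ depend only on $\epsilon$.

**Step 1: thinning.** Let $s=\lfloor\epsilon n/L\rfloor$ and $n_0=n/s\in[L/\epsilon,2L/\epsilon]$. Keep the indices congruent to $n+k$ modulo $s$, and relabel them. The data are now $X_1,\dots,X_{n'}$ with $|n'-n_0|\le1$. The target is $X_{n'+k'}$, where $k'=\lceil k/s\rceil\le1+hn_0$. The statistic $\widehat a$ uses these $n'$ paths. Put

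$$N=\lceil8\epsilon n_0\rceil,\qquad p=n'-N-1,\qquad\rho=e^{2(1+2\epsilon)L/p}-1.$$

Since $\epsilon n_0\ge1$, we have $N\ge4k'$, $(1-11\epsilon)n_0\le p\le n_0$, $n'\le3L/\epsilon$ and $\rho\le1$. Also $(k'-1)\rho\le(2+O(\epsilon))hL$ and $k'\le1+2hL/\epsilon$. The constant of Lemma 7 at horizon $k'$ therefore satisfies

$$D\le C_\epsilon(1+hL)\,e^{(1+O(\epsilon))\sqrt{8hL}}\le C_\theta\, e^{(1+\theta)\sqrt{8hL}}. \tag{8}$$

**Step 2: filtering.** Apply (6), take $\chi_t$ from Lemma 7, and set $R_j(t)=(\chi_t*X(t))_j$. This is a stationary path sequence with variances at most $D^2/\lambda$. Both $R_{n'}$ and $R_{n'+k'}-X_{n'+k'}$ involve only the data. Their filters are bounded on the circle by $2D$ and $2D+1$. By the definition of the atomic norm,

$$\|R_{n'}\|\le2D\widehat a,\qquad\|R_{n'+k'}-X_{n'+k'}\|\le3D\widehat a.$$

Apply concentration to the centered variable $\|R_{n'+k'}\|-\|R_{n'}\|$. Except with probability $e^{-L}$,

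$$\|X_{n'+k'}\|\le5D\widehat a+2D\sqrt{2L/\lambda}. \tag{9}$$

**Step 3: $\widehat a$ is rarely small.** The support function of the atomic unit ball in $\mathbb R^{n'}$ is $c\mapsto\max_\omega|\sum_jc_je^{\mathrm ij\omega}|$. By Bernstein's inequality, this is at most twice the maximum over $8n'$ equally spaced frequencies. The ball thus lies in the convex hull of the vectors $\pm3(\cos j\omega)_j$ and $\pm3(\sin j\omega)_j$ at these frequencies. There are at most $32n'$ such vectors, each of length at most $3\sqrt{n'}$.

We use Maurey's argument (Pisier, 1981). Sampling $K$ vertices independently shows that each point of the hull is within $3\sqrt{n'/K}$ of an average of $K$ vertices. For $1\le K\le n'$, there are at most $(33en'/K)^K$ such averages.

Take $K=\lfloor\kappa L\rfloor$, where $\kappa\le1$ is so small that $\kappa\log(99e/(\kappa\epsilon))\le\epsilon$. If $K=0$, use the origin as the only center. In both cases the atomic unit ball is covered by at most $e^{\epsilon L}$ Euclidean balls of radius $3\sqrt{6/(\kappa\epsilon)}$. After scaling, $\{|x|_{\rm at}\le c_\epsilon\sqrt L\}$ is covered by at most $e^{\epsilon L}$ balls of radius $\sqrt{2\epsilon L}$.

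Let $x=\sqrt\lambda\,(X_j(t_*))_{j\le n'}$. By Anderson's inequality and (3),

$$P\big(|x|_{\rm at}\le c_\epsilon\sqrt L\big)\le e^{\epsilon L}P(|x|_2^2\le2\epsilon L)\le e^{2\epsilon L}(1+\rho)^{-p/2}=e^{-L}.$$

Outside this event, $\sqrt{L/\lambda}\le\widehat a/c_\epsilon$. Together with (9), this shows that $U=C_\epsilon D\widehat a$ is valid.

**Step 4: the mean of $\widehat a$.** Consider the unit ball of the norm $\max_\omega|\sum_jc_je^{\mathrm ij\omega}|$ on $\mathbb R^{n'}$. It contains a $\frac12$-net $\mathcal N$ in that norm with at most $5^{n'}$ elements. Hence

$$\widehat a\le2\max_{c\in\mathcal N}\Big\|\sum_jc_jX_j\Big\|.$$

For $c\in\mathcal N$, the spectral formula shows that every linear functional of $\sum_jc_jX_j$ has variance at most that of the same functional of $X_0$. Anderson's inequality gives $\mathbb E\|\sum_jc_jX_j\|\le\mathbb E\|X_0\|$. By concentration and (1),

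$$\mathbb E\widehat a\le2\,\mathbb E\|X_0\|+2\sigma\sqrt{2n'\log5}\le C_\epsilon\, q_\alpha(X).$$

With (8), this proves the upper bound. ∎

### B.3 Proof of Theorem 2, lower bound

Constant paths reduce the problem to scalar sequences. We allow intervals with any center. Lemma 8 with white noise for both $P_0$ and $P_1$ gives $\Pi\ge1$.

Suppose that no constant $C_\theta$ works. Then there is a sequence of counterexamples with $L/n\to0$ and $h\to0$, and $\Pi\ge1$ forces $hL\to\infty$. It therefore suffices to show that

$$\log\Pi\ge(1-o(1))\sqrt{8hL}$$

in this regime. Note that $k\to\infty$ and $L\to\infty$.

Fix a small $\epsilon>0$ and put

$$\rho=2(1-2\epsilon)L/n,\qquad s=\rho/\sqrt{\epsilon L},\qquad r=e^{-s},\qquad w=\lceil\epsilon k\rceil.$$

Define coefficients $a_i\ge0$ by

$$\sum_{i\ge0}a_iz^i=\exp\Big(\frac\rho2\,\frac{1+rz}{1-rz}\Big).$$

Let $\xi$ be standard white noise. Under $P_0$ let $Y=\xi$, and under $P_1$ let $Y_j=\sum_ia_i\xi_{j-i}$. In both cases put $X_j=w^{-1/2}\sum_{i=0}^{w-1}Y_{j-i}$. Under $P_0$ the target is standard normal and independent of the data, so $q_\alpha=z_\alpha$.

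**Comparison of the laws.** The data depend on $n+w-1$ consecutive values of $Y$. Let $\Sigma$ be their covariance under $P_1$. The logarithm of the spectral density of $Y$ is $\rho$ times the Poisson kernel, with Fourier coefficients $\rho r^{|j|}$. It is nonnegative, so $\Sigma\succeq I$.

The Toeplitz determinant of order $m$, divided by $e^{m\rho}$, increases with $m$. By the strong Szegő theorem, its limit is $\exp\sum_{j\ge1}j\rho^2r^{2j}$ (Simon, 2005, Chapter 6). Since $\sum_jjr^{2j}\le1/(4s^2)$, eventually

$$\log\det\Sigma\le(n+w)\rho+\epsilon L/4\le2(1-\epsilon)L.$$

So the law of the data under $P_1$ is at least $e^{-(1-\epsilon)L}$ times their law under $P_0$.

**Uncertainty of the target.** Let $\sigma_1$ be the standard deviation of $X_{n+k}$ under $P_1$, given $(\xi_j)_{j\le n}$. Put $K=k-w$. The coefficients of $\xi_{n+1},\dots,\xi_{n+k}$ in $X_{n+k}$ sum to at least $\sqrt w\sum_{i\le K}a_i$. Apply the Cauchy-Schwarz inequality and expand $(1-z)^{-1}e^{\rho z/(1-z)}$ to get

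$$\sigma_1\ge\sqrt\epsilon\sum_{i\le K}a_i\ge\sqrt\epsilon\;r^K\sum_l\binom Kl\frac{\rho^l}{l!}.$$

We have $K\rho\sim2(1-\epsilon)(1-2\epsilon)hL\to\infty$. Keep the term with $l=\lfloor\sqrt{K\rho}\rfloor=o(K)$. By Stirling's formula, it is at least

$$\frac{((K-l)\rho)^l}{(l!)^2}=e^{(2+o(1))\sqrt{K\rho}}.$$

The factor $r^K=e^{-Ks}$ does not change this exponent, because $Ks\le\sqrt{K\rho}\sqrt{2h/\epsilon}=o(\sqrt{K\rho})$.

Lemma 8 now gives

$$\Pi\ge\sigma_1\,\frac{z_{2e^{-\epsilon L}}}{z_\alpha}\ge\exp\Big(\big(\sqrt{(1-\epsilon)(1-2\epsilon)}-o(1)\big)\sqrt{8hL}\Big),$$

since the ratio of the two quantiles tends to $\sqrt\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

### B.4 Proof of Theorem 3

A *scheme* consists of a grid $\{0,1/g,\dots,1\}$ and a predictor of $Z_j(s)$ for each grid point $s$. Each predictor is a finite rational linear combination of values $Z_{j-i}(t)$ with $i\ge1$ and $t$ rational. Enumerate the schemes by $a=1,2,\dots$. We use those with $a\le n$ whose lags are at most $n/2$. For $n=1$ we use none.

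A scheme defines $g+1$ scalar residual sequences. It also defines the stationary path sequence $W$, where $W_j$ is $Z_j$ minus its piecewise linear interpolant on the grid. Give each of these $g+2$ sequences the level $\alpha2^{-a}/(g+2)$.

Bound the next scalar residuals by Theorem 1(a), using the at least $n/2$ observed ones. Bound $\|W_{n+1}\|$ by Theorem 1(b) with $k=l=1$. Interpolate the resulting intervals between the grid points, and widen them by the bound on $\|W_{n+1}\|$. This band misses $Z_{n+1}$ with probability at most $\alpha2^{-a}$. Let $I(t)$ be the intersection over the schemes in use, or $\mathbb R$ if there are none. A union bound proves (a).

For (b), fix $\epsilon>0$. The function $\sigma_\infty$ is continuous. Also, $\mathbb E\|W_0\|^2\to0$ as $g\to\infty$, by dominated convergence. Choose $g$ so that $\mathbb E\|W_0\|^2\le\epsilon^2$ and $\sigma_\infty$ varies by at most $\epsilon$ between neighboring grid points. Rational predictors are dense in the closed linear span of the past. So some scheme on this grid has residual standard deviations at most $\sigma_\infty(s)+\epsilon$.

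This fixed scheme is eventually used. Its multipliers in parts (a) and (b) of Theorem 1 are $(1+o(1))\sqrt{2L}$ and $(8+o(1))\sqrt L$. By Jensen's inequality, its expected half-width at $t$ is at most

$$(1+o(1))\sqrt{2L}\,(\sigma_\infty(t)+2\epsilon)+\big(1+(8+o(1))\sqrt L\big)\epsilon,$$

uniformly in $t$. Since $z_\alpha\sim\sqrt{2L}$ and $\epsilon$ is arbitrary, this gives the upper bound in (b). Lemma 8 with $P_0=P_1$, conditioning on the entire past, gives the lower bound $\sigma_\infty(t)z_\alpha$ for the expected half-width of any band with this coverage. ∎

### B.5 Proof of Theorem 4

For each stage, draw the noise at all sites of $\mathbb Z^d$ in advance. Then $Z_v$ and condition (2) are defined whether or not the algorithm visits these sites.

(a) Fix a stage, a site $v$ and a direction $e$. The successive differences of $Z$ along the line through $v$ in direction $e$ form a stationary path sequence. Apply Theorem 1(b) at level $\alpha_b$, with $k=l=1$ and $\Psi=\|\cdot\|$. Here $\rho\le\exp(1)-1$ and $\widehat m\le\sqrt n\,\widehat\sigma$. Hence $\|Z_v-Z_{v-e}\|$ exceeds the right side of (2) with probability at most $\alpha_b$.

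Suppose that (2) holds and that $f\le0$ somewhere on the trajectory at $v$. This event does not involve the noise at $v$. With conditional probability at least $1/2$, that noise is nonpositive at the first minimizer of $f$ on the trajectory. In that case $\|Z_v-Z_{v-e}\|$ exceeds the right side of (2). So the event has probability at most $2\alpha_b$.

For each $b$ there are at most $(b/d)\cdot2^b\cdot2d$ triples of a stage, a site and a direction. The total risk is at most

$$\sum_b4b2^b\alpha_b=2\delta\sum_bb4^{-b}<\delta.$$

(b) For $b\ge d+2$, consider the stage $i=\lfloor b/(d+2\nu)\rfloor$. It averages at least $\ell^{-2\nu}$ runs per site. Let $K_v=\ell(v+[-n-1,n+2]^d)$ and $\eta=C_1n^{3/2}\ell^\nu$, with $C_1\ge1$ large.

By Dudley's bound (Adler and Taylor, 2007) and concentration, the following holds with probability at least $1-2^{b+1}e^{-n}\ge1-\delta$. For every site $v$ in the domain, both the oscillation of $f$ on $K_v$ and the norm of the averaged noise at $v$ are at most $\eta$.

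Choose the first $b\ge d+2$ with $23\sqrt n\,\eta<\epsilon$. Then also $(n+1)\ell\le\epsilon$. Suppose that the $n+1$ predecessors of $v$ in some direction are measured, and that $K_v$ meets $\{f\ge\epsilon\}$. The left side of (2) is at least $\epsilon-2\eta$, and the right side is at most $21\sqrt n\,\eta$. So $v$ passes the test.

Now take a curve as in the theorem. The sites whose closed cells meet it form a nearest-neighbor connected set. To each such site $y$ attach the block $y+\{0,\dots,n\}^d$. The cells of this block lie within sup-distance $\epsilon$ of a point of the curve, and hence in the domain. For each $v$ in the block, $K_v$ contains the cell of $y$ and so meets $\{f\ge\epsilon\}$.

The block attached to a cell containing $x_0$ lies in the seed and is measured. When $y$ moves to a neighbor, every new site of the block has its $n+1$ predecessors in the old block. By induction, all these blocks are measured.

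Finally, $n=O(b+\log(1/\delta))$ and $\ell^\nu\le2\cdot2^{-b\nu/(d+2\nu)}$. The chosen $b$ therefore satisfies

$$2^b\le C\Big(\epsilon^{-1}\log^2\frac1{\epsilon\delta}\Big)^{2+d/\nu}.$$

All stages up to this value of $b$ together use at most $2b2^b$ runs, which gives the stated bound. ∎
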